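# Variable Cost and Size Bin Packing with Item Fragmentation parameterized by the number of chains

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Variable Cost and Size Bin Packing Problem with Item Fragmentation, items must be packed at minimum cost into heterogeneous bins of limited supply, with at most $F$ fragmentations. When $m$ bins are opened and $F\ge m-1$, only their total capacity matters. We study how the problem depends on $k=m-F$, the number of chains that a packing must form. Our guarantees use free spare bins, measured against the largest weight or capacity $M$. First, for every $\delta>0$, we give an algorithm with running time $2^{(k/\delta)^{O(1)}}$ times a polynomial. It respects the fragmentation budget, uses one spare bin of capacity $\delta M$, and costs at most $1+\delta$ times any packing with at most $F+k$ bins. Second, we prove that the number of spare bins of capacity $M$ needed to attain the column generation bound is, up to constants, at most the integrality gap of classic bin packing on $27k^3$ items. In the worst case it is at least that gap on $k$ items. Hence it is $O(\log k)$, however many items and bins there are.

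**Keywords** Bin Packing · Item Fragmentation · Variable Cost and Size · Integrality Gap · Fixed-Parameter Tractability

## 1 Introduction

The *Bin Packing Problem (BPP)* asks for an assignment of weighted items to as few capacitated bins as possible. In communication networks an item may often be cut and sent over several channels. This motivates the *BPP with Item Fragmentation* [13,14], in which a budget $F$ limits the number of cuts. Casazza [2] introduced the version with bins of different capacities and costs, each in limited supply. We call it *VCSBF*, as he does.

The exact methods in [2,3] are based on *chains*: groups of bins that pool their capacity, at the price of one fragmentation for each bin but the first. Their dual bound comes from a linear program with one column per chain. Casazza also shows that for $F=+\infty$ the VCSBF becomes a knapsack problem, and his experiments suggest that generous finite budgets behave similarly.

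We ask how much of this simplicity survives when the budget is finite. A packing that opens $m$ bins must form at least $k=m-F$ chains, so $k$ measures the distance from the knapsack case. A small $k$ does not make the instance small. Each chain may hold arbitrarily many items and bins, and its capacity is itself a decision.

For identical bins, asymptotic approximation schemes are given in [17,18]. For heterogeneous bins without fragmentation, one is given in [7]. Their errors grow with the number of bins. Exact solution is NP-hard as soon as $F<m-1$ [1]. For the classic BPP, where $k=m$, a packing with one extra bin can be found in time that is fixed-parameter tractable in $m$ [10]. The additive integrality gap of the BPP on $n$ items is $O(\log n)$ [9]. It was recently shown to be unbounded [15,4], and in fact $\Omega(\sqrt{\log n/\log\log n})$ [16].

Let $M$ be the largest weight or capacity in the instance. A *spare bin* is an additional, free bin, of capacity $M$ unless stated otherwise. If every item fits into the largest bin, a spare bin is a copy of that bin. Otherwise it is larger than the given bins. We prove the following results:

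- every chain consists of a short chain, short sets that almost balance, and a rest of almost nonnegative slack (Lemma 2);
- a fractional solution that opens at most $F+k$ bins can be rounded, within its cost and the budget, by solving one classic BPP instance with at most $27k^3$ items (Theorem 1). The number of spare bins needed thus matches the classic integrality gap, up to constants and a polynomial change of argument, and is $O(\log k)$ (Corollary 1);
- with one spare bin of capacity $\delta M$, the best packing with at most $F+k$ bins can be approximated within a factor $1+\delta$, in time that is fixed-parameter tractable in $k/\delta$. There is no loss in cost if the number of distinct costs is also a parameter (Theorem 2). For identical bins that can hold each item, this extends the tractability result of [10] from the parameter $m$ to $m-F$ (Corollary 2);
- under standard assumptions, the spare bin cannot be dropped, and the running time cannot be made polynomial in $k$ or in $1/\delta$ (Proposition 1).

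Several tools are borrowed. Pigeonholing bounded partial sums is the one-dimensional Steinitz argument, as used in [6]. Doron-Arad [4] encodes the partial loads of classic bins by three-item bins, and we adapt this idea to numbers of both signs. Lemma 3 combines linear grouping [8,5] with the item encoding of Ripatti [16]. Lemma 6 is a vertex rounding in the style of [12]. The new ingredient is the decomposition of chains, which removes their length from both analyses.

Section 2 sets up the model and proves the decomposition. Section 3 analyzes the dual bound, Section 4 presents the algorithm, and Section 5 concludes.

## 2 Modeling

An instance lists a nonempty set $I$ of items with weights $w_i>0$, and a set $B$ of bins with capacities $q_j>0$ and costs $c_j\ge0$. These numbers are rational. The instance also gives an integer budget $F\ge 0$. Bins of equal capacity and cost form a type $t$, and $B_t$ is the set of such bins.

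An item divided among $r$ bins causes $r-1$ fragmentations. A *packing* assigns all items, respects the capacities, and causes at most $F$ fragmentations, including those that involve spare bins. Its cost is that of the bins of $B$ that it opens. We scale weights and capacities so that $M=1$.

### 2.1 Chains

We call items and bins *elements*. The *value* of a bin is $v_j=q_j$, and that of an item is $v_i=-w_i$, so all values lie in $[-1,1]$. We write $v(C)$ for the total value of a set $C$. A *chain* is a nonempty set $C$ of elements with $v(C)\ge0$. Every chain contains a bin.

**Lemma 1 ([2,3])**

*(a) If $h$ disjoint chains contain all items and $m$ bins, then the items can be assigned to these bins in polynomial time with at most $m-h$ fragmentations.*

*(b) If a packing opens $m$ bins, then these bins and the items can be partitioned into $\max\{1,m-F\}$ chains.*

*Proof* For (a), fill the bins of each chain one after another, cutting an item only when a bin becomes full.

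For (b), join every item to the bins that hold a part of it. This graph has $|I|+m$ vertices and at most $|I|+F$ edges, so it has at least $m-F$ components. Each component is a chain, and so is any union of components. □

### 2.2 Cores and grains

Fix an integer $L\ge2$ and let $\varepsilon=2/L$. A *grain* is a set of at most $L$ elements with value in $[-\varepsilon,0)$. For instance, when $L\ge3$, a unit bin and two items of weight slightly above $1/2$ form a grain. The next lemma also holds, with the same proof, for chains with repeated elements.

**Lemma 2** *Every chain $C$ can be partitioned in polynomial time into*

- *a chain $R$, its* core, *with $|R|\le L$ and $v(R)\le1$;*
- *any number of grains;*
- *a possibly empty set $Z$, its* rest, *with $v(Z)\ge-\varepsilon$.*

*Proof* We use induction on $|C|$. If $C$ has no item, let $R$ be one bin and let $Z$ consist of the others.

Otherwise, list elements of $C$ as follows. When the current sum is nonnegative, append an item, and stop if none is left. When it is negative, append a bin; one is available because $v(C)\ge0$. All partial sums lie in $[-1,1)$.

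If the process stops within $L$ steps, let $R$ be the listed elements and $Z$ the others, which are all bins.

If it does not, two of the first $L+1$ partial sums, counting the empty sum, differ by at most $2/L$. The elements between them form a nonempty set $X$ with $|X|\le L$ and $|v(X)|\le\varepsilon$. If $v(X)\ge0$, take $R=X$ and $Z=C\setminus X$. If $v(X)<0$, then $X$ is a grain and $C\setminus X$ is a smaller chain, to which we apply induction. □

In what follows, only the cores have to be reproduced exactly. Grains tolerate small errors and can fill any chain that has slack. The rests are collected in one additional chain.

## 3 Extended formulation

A *column* $\ell$ is a chain made of a set of items and a multiset of bin types. Let $z_i^\ell\in\{0,1\}$ indicate its items, let $b_t^\ell$ count its bins of type $t$, and put $b^\ell=\sum_t b_t^\ell$. The *Master Problem (MP)* of [2] is

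$$
\begin{aligned}
\min\ \ & c(y)=\sum_\ell\sum_t c_t\,b_t^\ell\,y^\ell\\
\text{s.t.}\ \ &\sum_\ell z_i^\ell\,y^\ell\ge1&&\forall i\in I,\\
&\sum_\ell b_t^\ell\,y^\ell\le|B_t|&&\forall t,\\
&\sum_\ell(b^\ell-1)\,y^\ell\le F,\\
&y\ge0.
\end{aligned}
$$

A solution is given by listing its finitely many positive columns, element by element. Our rounding applies to any feasible solution, so it also covers versions of the MP with fewer columns. We write $m(y)=\sum_\ell b^\ell y^\ell\le|B|$ for the number of bins that $y$ opens. The budget constraint then reads

$$\sum_\ell y^\ell\ge m(y)-F. \tag{1}$$

For $F=0$ and an ample supply of identical bins of unit cost, the MP is the configuration LP of the classic BPP. Let $\gamma(n)$ be the largest difference between the integer and fractional optima over classic instances with at most $n$ items.

Hoberg and Rothvoss [9] prove that $\gamma(n)=O(\log n)$, and they find a packing within this error of the LP value in expected polynomial time. Ripatti [16] proves that $\gamma(n)=\Omega(\sqrt{\log n/\log\log n})$.

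### 3.1 Rounding additions

A *distribution* $\pi$ puts nonnegative weights on finitely many points of $[-1,1]$. A multiset is a distribution with integer weights. We write

- $|\pi|$ for the total weight,
- $\bar\pi(x)$ for the weight of the points that are at least $x$, called the *tail* at $x$,
- $\Sigma\pi$ for the weighted sum of the points,
- $[\pi]$ for the multiset whose tail is $\lfloor\bar\pi(x)\rfloor$ for all $x$.

**Observation 1** *The multiset $[\pi]$ uses only points of $\pi$, has more than $|\pi|-1$ members, and satisfies $\Sigma[\pi]\ge\Sigma\pi-2$.*

The last claim follows from $\Sigma\pi=-|\pi|+\int_{-1}^{1}\bar\pi(x)\,dx$.

A *gate* is a triple $(a,b,s)\in[-1,1]^3$ with $a+b\ge s$. It expresses that two disjoint sets of values at least $a$ and $b$ have a union of value at least $s$.

**Lemma 3** *Consider finitely many gates with nonnegative weights of total $W$. Let $\alpha,\beta,\sigma$ be the distributions of their three coordinates, and let $\Delta\ge\gamma(3\lceil W\rceil)$. Then there is a list of at least $W-20\Delta$ gates whose coordinate multisets $\alpha',\beta',\sigma'$ satisfy, for all $x$,*

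$$\bar\alpha'(x)\le\bar\alpha(x)+2,\qquad \bar\beta'(x)\le\bar\beta(x)+2,\qquad \bar\sigma'(x)\ge\bar\sigma(x)-1-20\Delta .$$

*Proof* Add the gate $(0,0,0)$ with weight less than one, so that the total weight is $N=\lceil W\rceil$. Sort the gates by decreasing first coordinate and cut them into $N$ consecutive blocks of weight one, dividing gates where necessary. Label each block with its largest first coordinate. Do the same for the second coordinate. For the third, label each block with its smallest coordinate. The three lists of labels satisfy the required inequalities without the term $20\Delta$.

Build a classic instance with unit bins and one item per label. A label $a$, $b$ or $s$ from the first, second or third list receives the size

$$\frac13+\frac{16-a}{1000},\qquad\frac13+\frac{24-b}{1000},\qquad\frac13+\frac{-40+s}{1000},$$

respectively. Three items, one from each list, fit together exactly when their labels form a gate. The three labels of each weighted gate do form a gate. The weights therefore give a fractional packing of value $N$, and there is a packing into $N+d$ bins for some integer $0\le d\le\Delta$.

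Call $16$, $24$ and $-40$ the *scores* of the three kinds of items. The total score is zero. No bin holds four items, so at most $3d$ bins hold fewer than three. Together they contain at most $6d$ items, of total score at most $144d$.

The score of a bin with three items is a multiple of $8$. It is at most $3$, because the labels lie in $[-1,1]$, and hence at most zero. It equals zero only if the bin has one item from each list. Thus at most $144d/8=18d$ three-item bins have negative score.

At least $N+d-3d-18d=N-20d$ bins therefore give gates. They omit at most $20d$ labels of each list, which proves the lemma. □

### 3.2 Rounding the Master Problem

Fix a feasible solution $y$ and an integer $k\ge\max\{2,m(y)-F\}$. Put

$$\kappa=\max\{0,m(y)-F\},\qquad L=2k,\qquad\varepsilon=1/k .$$

By deleting items from columns, and dividing columns where necessary, we may assume that every item is covered exactly once. Let $\mu$ be the distribution of the values of all elements of all columns, with column $\ell$ weighted by $y^\ell$.

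The total weight of $\mu$ may be arbitrarily large compared with $k$. The next lemma shows that only a weight of $O(k^3)$ needs careful rounding.

**Lemma 4** *We can write $\mu=\mu_R+\mu_G+\mu_P+\mu_Z$ in polynomial time, so that:*

*(a) $\mu_R$ is a weighted sum, with weights totalling $\kappa$, of multisets that have between $1$ and $L$ members and sum in $[0,1]$;*

*(b) $\mu_G$ is a weighted sum, with weights totalling at most $4k^2$, of multisets that have between $1$ and $L$ members and sum in $[-2\varepsilon,\varepsilon]$;*

*(c) $[\mu_P]$ can be partitioned into multisets, each of sum at least $-2\varepsilon$;*

*(d) $\Sigma\mu_Z\ge-1$.*

*Proof* By (1) we can select columns of total weight $\kappa$, dividing one if necessary. Apply Lemma 2 to each of them. The cores give $\mu_R$. The rests and the unselected columns give $\mu_Z$, and $\Sigma\mu_Z\ge-\kappa\varepsilon\ge-1$. Let $\rho$ be the distribution given by the grains.

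Divide $[-1,1]$ into $H=4k^2$ intervals of length $\varepsilon/L$. The *shape* of a multiset is the vector that counts its members in each interval. A multiset with the shape of a grain has a sum within $\varepsilon$ of that grain's value, and hence in $[-2\varepsilon,\varepsilon]$.

The vector of weights that $\rho$ gives to the intervals is a nonnegative combination of shapes of grains. By Carathéodory's theorem it equals $\sum_r\theta_r p_r$, with at most $H$ such shapes $p_r$ and coefficients $\theta_r>0$.

For $u\in(0,1]$, realize the shape $p_r$ by placing its members in each interval at the $u$-quantile of $\rho$ restricted to that interval. As $u$ varies, we obtain polynomially many multisets. Weight each by the length of its range of $u$, multiplied by $\theta_r-\lfloor\theta_r\rfloor$. Let $\mu_G$ be the weighted sum of these multisets over all $r$. This proves (b).

On each interval, $\mu_G$ equals $\rho$ multiplied by a number in $[0,1]$. So $\mu_P=\rho-\mu_G$ is a distribution, and its interval weights form the integer vector $\sum_r\lfloor\theta_r\rfloor p_r$. Since these weights are integers, $[\mu_P]$ has the same weight in every interval. It therefore splits into $\lfloor\theta_r\rfloor$ multisets of shape $p_r$ for each $r$, which proves (c). □

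**Theorem 1** *Let $y$ be a feasible solution of the MP, and let $k\ge\max\{2,m(y)-F\}$ be an integer. There is a packing of cost at most $c(y)$ that uses at most*

$$120\,\gamma(27k^3)+43$$

*spare bins of capacity $M$. A packing of cost at most $c(y)$ with $O(\log k)$ such spare bins can be computed from $y$ in expected polynomial time.*

*Proof* Let $\Delta=\gamma(27k^3)$ and $D=\lfloor20\Delta\rfloor+6$.

*Choosing the bins.* Sort the types by decreasing capacity and let $u_t=\sum_\ell b_t^\ell y^\ell$. Consider the vectors $u'$ with $0\le u'_t\le|B_t|$ whose prefix sums lie between the floors and ceilings of the prefix sums of $u$. They form a polytope that contains $u$. Its constraint matrix has consecutive ones in each row, so the polytope is integral.

Take an integer point of minimum cost and select $u'_t$ bins of each type. We obtain at most $m(y)+1$ bins, of total cost at most $c(y)$. Let $E$ consist of these bins and all items, and let $\nu$ be its multiset of values. Then

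$$|\bar\nu(x)-\bar\mu(x)|\le1\ \text{ for all }x,\qquad v(E)\ge\Sigma\mu-1\ge-1. \tag{2}$$

The second claim follows by integrating the first over $(0,1]$, since $\nu$ and $\mu$ agree on the items.

*Building the gates.* Take any multiset from Lemma 4(a) or (b). Its sum lies in $[-1,1]$, so its members have an order $x_1,\dots,x_r$ with all partial sums $S_i$ in $[-1,1]$. To find it, choose a member of sign opposite to the current sum while possible, or any member if that sum is zero. Afterwards the sums move monotonically to the total.

Create the gates $(S_{i-1},x_i,S_i)$ for $2\le i\le r$, each with the weight of the multiset. The total weight of all gates is

$$W\le L(\kappa+4k^2)\le9k^3 .$$

Let $\alpha,\beta,\sigma$ be their coordinate distributions. Let $\pi_R$ and $\pi_G$ be the distributions of the totals $S_r$ in the families (a) and (b). Since $S_1=x_1$,

$$\mu+\sigma=\alpha+\beta+\pi_R+\pi_G+\mu_P+\mu_Z. \tag{3}$$

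Lemma 3 now gives a list of $n'\ge W-20\Delta$ unweighted gates.

*Connecting the gates.* The *supplies* are the values of the elements of $E$ and the third coordinates of the listed gates. The *sinks* are the members of $[\pi_R]$, $[\pi_G]$, $[\mu_P]$ and $[\mu_Z]$. The *demands* are the sinks and the first two coordinates of the listed gates.

For every $x$, the tail of the demands exceeds the tail of the right side of (3) by at most $4$. The tail of the supplies falls short of the tail of the left side by at most $20\Delta+2$. So the number of demands that are at least $x$ exceeds the number of such supplies by at most $D$.

Scan the demands in decreasing order, and serve each by an unused supply that is at least as large, whenever one exists. At most $D$ demands remain. Serve each of them by a new spare bin, which has value $1$. Let $E^+$ be $E$ together with these spare bins.

Before adding the spare bins there were at most $|\mu|+1+n'$ supplies. Comparing total weights in (3) shows that there are at least $2n'+|\mu|-W-4$ demands. The difference is at most $20\Delta+5\le D$. Hence at most $2D$ supplies are unused.

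Form a directed graph on the elements of $E^+$, the listed gates and the sinks. Draw an arc from the owner of each used supply to the owner of the demand it serves. Every vertex has out-degree at most one. A weakly connected component therefore has at most one vertex of out-degree zero, and if it has one, it is a tree.

Within a component, add the inequalities "supply $\ge$ demand" over all arcs and $a+b\ge s$ over all gates. The total value of the elements of the component is then

- at least the value of its sink, if it has a sink;
- at least the value of its unused supply, and so at least $-1$, if it has an unused supply;
- at least $0$ otherwise.

A component with a sink contains an element, because following arcs backwards in a tree must end at one.

We can thus partition $E^+$ into three kinds of sets.

1. Each sink in $[\pi_R]$ gives a chain. There are $\lfloor\kappa\rfloor$ such chains.
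2. Each sink in $[\pi_G]$, and each group of sinks from Lemma 4(c), gives a set of value at least $-2\varepsilon$. Call these sets *fillers*.
3. All other elements form a set $Z$. Lemma 4(d), Observation 1 and the bound on unused supplies give $v(Z)\ge-3-2D$.

*Assembling the packing.* While some chain has value at least $2\varepsilon$ and some filler has negative value, move that filler into that chain. The chain keeps a nonnegative value. Afterwards add all remaining fillers to $Z$.

If none of these remaining fillers is negative, then $v(Z)\ge-3-2D$ still holds. Otherwise every chain has value below $2\varepsilon$, and (2) gives $v(Z)\ge v(E^+)-2\varepsilon k\ge-3$. In both cases, adding $2D+3$ spare bins turns $Z$ into a chain.

We now have $\lfloor\kappa\rfloor+1\ge m(y)-F$ chains, which contain at most $m(y)+3D+4$ bins. Lemma 1(a) assigns the items with at most $F+3D+4$ fragmentations. While the budget is exceeded, move a fragmented item entirely into a new spare bin. Each move saves at least one fragmentation.

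In total we use at most $D+(2D+3)+(3D+4)\le120\Delta+43$ spare bins.

For the algorithmic claim, take the smallest admissible $k$. All steps take polynomial time, except packing the classic instance in Lemma 3. The algorithm of [9] packs it with $\Delta=O(\log k)$. □

Let $s(k)$ be the least number with the following property: for every instance and every feasible $y$ with $m(y)\le F+k$, some packing of cost at most $c(y)$ uses at most $s(k)$ spare bins of capacity $M$.

**Corollary 1** *For every $k\ge2$,*

$$\gamma(k)\le s(k)\le120\,\gamma(27k^3)+43 .$$

*In particular, $s(k)=O(\log k)$ and $s(k)=\Omega(\sqrt{\log k/\log\log k})$.*

*Proof* The upper bound is Theorem 1. For the lower bound, take a classic instance with at most $k$ items and gap $\gamma(k)$. Give it $k$ identical bins of unit cost and $F=0$, and let $y$ be optimal. A packing of cost at most $c(y)$ with $s$ spare bins is a classic packing into at most $c(y)+s$ bins, so $s\ge\gamma(k)$. □

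## 4 Algorithm

By Corollary 1, no constant number of spare bins suffices to attain the MP bound. We now compete with the integer optimum instead, and show that a small fraction of one bin is enough.

Fix $\delta\in(0,1]$. After decreasing it by a factor of at most two, we may assume that $1/\delta$ is an integer. Suppose that some unknown family of $k$ disjoint chains contains all items and at most $F+k$ bins. Let its cost be $V$, and let $c^*$ be the cost of its most expensive bin. The algorithm will try all values of $c^*$.

Delete the bins that cost more than $c^*$, and add a spare bin of value $\delta$ and cost zero. Let $E$ now be the set of all items and remaining bins. Put

$$K=k+1,\qquad\varepsilon=\frac{\delta}{2k+1},\qquad L=\frac2\varepsilon,\qquad\lambda=\frac{\varepsilon}{kL+2K},\qquad\eta=\frac{\delta c^*}{kL}.$$

### 4.1 A normal form

Partition $E$ into *cells*, keeping items and bins apart. Two items share a cell if they have the same $\lfloor v_e/\lambda\rfloor$. Two bins share a cell if they have the same $\lfloor v_e/\lambda\rfloor$ and the same $\lfloor c_e/\eta\rfloor$. The last condition is omitted when $c^*=0$.

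In each cell, *mark* the $kL$ elements of largest value, or all elements if there are fewer.

**Lemma 5** *There are $K$ disjoint chains in $E$ that contain all items and at most $F+K$ bins, of total cost at most $V+\delta c^*$, such that each chain either consists of marked elements or has value at least $2K\lambda$.*

*Proof* Decompose each of the $k$ given chains by Lemma 2. Start from its core and add its grains one at a time, as long as the current value is at least $2\varepsilon$. The result is a chain that either equals the core or has value at least $\varepsilon$.

The elements left out have total value at least $-2\varepsilon$. Indeed, if all grains were added, only the rest is left out. Otherwise the new chain has value below $2\varepsilon$, while the original chain had nonnegative value.

Put all elements left out together with the spare bin. This gives one more chain, of value at least $\delta-2k\varepsilon=\varepsilon$. We now have $K$ chains and at most $F+K$ bins.

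Call a chain *tight* if its value at this point is below $\varepsilon$, and *loose* otherwise. Tight chains are cores, so together they contain at most $kL$ elements.

Suppose that a tight chain contains an unmarked element $e$. Its cell has $kL$ marked elements, and at least one of them, say $e'$, lies in no tight chain. Exchange $e$ and $e'$. The value of the tight chain does not decrease. If $e'$ was in a loose chain, that chain loses at most $\lambda$. If $e'$ was an unused bin, the cost increases by at most $\eta$. Every chain keeps its number of bins.

After at most $kL$ exchanges, the tight chains contain only marked elements. Each loose chain still has value at least $\varepsilon-kL\lambda=2K\lambda$. The cost has increased by at most $kL\eta=\delta c^*$. □

### 4.2 Finding the chains

Each marked element forms an *atom* on its own. The unmarked elements of a cell, if any, form one further atom. There are $(k/\delta)^{O(1)}$ atoms.

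For $h\in\{0,\dots,K\}$, we define a mixed integer program $P_h$ in which chains $1,\dots,h$ use only marked elements. The variable $x_{eg}$ assigns element $e$ to chain $g\in\{1,\dots,K\}$, and $x_{e0}$ leaves it unused. With $E_B$ denoting the bins in $E$, the program is

$$
\begin{aligned}
\min\ \ &\sum_{e\in E_B}c_e(1-x_{e0})\\
\text{s.t.}\ \ &\sum_{g=0}^{K}x_{eg}=1&&\forall e\in E,&&(4)\\
&\sum_{e\in X}x_{eg}=n_{Xg}&&\forall\text{ atoms }X,\ 0\le g\le K,&&(5)\\
&\sum_{e\in E_B}x_{eg}\ge1&&1\le g\le K,&&(6)\\
&\sum_{e\in E_B}(1-x_{e0})\le F+K,&&&&(7)\\
&\sum_{e\in E}v_e\,x_{eg}\ge\tau_g&&1\le g\le K,&&(8)\\
&x\ge0,\quad n_{Xg}\in\mathbb Z .
\end{aligned}
$$

Here $\tau_g=0$ for $g\le h$, and $\tau_g=2K\lambda$ for $g>h$. We also fix $x_{e0}=0$ for every item $e$, and $x_{eg}=0$ for every unmarked $e$ and $1\le g\le h$.

**Lemma 6** *From a feasible solution of $P_h$ we can compute, in polynomial time, a packing into the bins of $E$ of no greater cost.*

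*Proof* Fix the integers $n_{Xg}$. Since no atom mixes items and bins, (6) and (7) now follow from (4) and (5). Let $x$ be an optimal vertex of the remaining linear program.

Form a bipartite graph with an edge between $e$ and $(X,g)$ whenever $e\in X$ and $0<x_{eg}<1$, and discard isolated vertices. The right sides of (4) and (5) are integers, so all degrees are at least two.

The vectors that are supported on these edges and preserve (4) and (5) form a linear space. Its dimension is the cyclomatic number of the graph. This number is at most $K$. Otherwise some nonzero vector in the space would also preserve the $K$ left sides of (8), and $x$ would not be a vertex.

In a component with cyclomatic number $r$, the numbers $\deg-2$ sum to $2r-2$, so every degree is at most $2r$. Each component involves a single atom, and hence contains at most one vertex $(X,g)$ for a given $g$. Each $g$ therefore has at most $2K$ fractional variables.

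Now fix the integer entries of $x$ and drop (8). What remains is a transportation problem, so it has an integer solution $x'$ of no greater cost. Chains $1,\dots,h$ use only one-element atoms, so they were already integral and do not change.

For $g>h$, equation (5) shows that the value of chain $g$ changes by

$$\sum_X\sum_{e\in X}\Big(v_e-\min_{f\in X}v_f\Big)\big(x'_{eg}-x_{eg}\big).$$

At most $2K$ terms are nonzero, and each has absolute value at most $\lambda$. The value thus remains nonnegative.

So $x'$ describes $K$ chains that contain all items and at most $F+K$ bins. Lemma 1(a) gives the packing. □

Let $\mathrm{OPT}_k$ be the minimum cost of a packing that uses no spare bin and opens at most $F+k$ bins. It equals the optimum of the VCSBF whenever some optimal packing opens at most $F+k$ bins, and in particular for $k\ge|B|-F$.

**Theorem 2** *Given a VCSBF instance of encoding length $N$, an integer $k\ge1$ with $\mathrm{OPT}_k<\infty$, and a rational $\delta\in(0,1]$, one can compute in time*

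$$2^{(k/\delta)^{O(1)}}N^{O(1)}$$

*a packing of cost at most $(1+\delta)\,\mathrm{OPT}_k$ that uses one spare bin of capacity $\delta M$. If the bins have at most $r$ distinct costs, the cost can be made at most $\mathrm{OPT}_k$, with the same spare bin, in time $2^{(rk/\delta)^{O(1)}}N^{O(1)}$.*

*Proof* By Lemma 1(b), a packing of cost $\mathrm{OPT}_k$ gives $k'$ chains with at most $F+k'$ bins, for some $1\le k'\le k$. We try every $k'$ in place of $k$, every bin cost as $c^*$, and every $h$. We solve each program $P_h$, apply Lemma 6 when it is feasible, and return the cheapest packing found.

For the correct choices, Lemma 5 gives a feasible solution of cost at most $\mathrm{OPT}_k+\delta c^*\le(1+\delta)\,\mathrm{OPT}_k$.

A mixed integer program with $p$ integer variables can be solved in time $2^{p^{O(1)}}$ times a fixed polynomial in its size [11]. Here $p=(k/\delta)^{O(1)}$, which gives the running time.

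If there are $r$ distinct costs, define the cells using exact costs in place of $\lfloor c_e/\eta\rfloor$. The exchanges in Lemma 5 then preserve the cost, and $p=(rk/\delta)^{O(1)}$. □

**Corollary 2** *Suppose that the bins are identical and in ample supply, and that every item fits into one bin. Let $m^*$ be the fewest bins needed with budget $F$, and let $k=\max\{1,m^*-F\}$. A packing into at most $m^*+1$ bins can be found in time $2^{k^{O(1)}}N^{O(1)}$.*

*Proof* For $m=1,2,\dots$, run the algorithm with $m$ bins, parameter $\max\{1,m-F\}$ and $\delta=1$. Anything it returns is a packing into at most $m+1$ bins. It returns one at the latest for $m=m^*$. □

*Computational complexity.* Known results for $F=0$ show that the form of Theorem 2 is necessary.

**Proposition 1** *Consider algorithms that return some packing whenever $\mathrm{OPT}_k<\infty$.*

*(a) Without a spare bin, none runs in polynomial time for $k=2$, unless $\mathrm P=\mathrm{NP}$.*

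*(b) With one spare bin of capacity $\delta M$, none runs in time $f(k)\,(N/\delta)^{O(1)}$ for a computable $f$, unless $\mathrm{FPT}=\mathrm W[1]$.*

*(c) With any fixed number of spare bins of capacity $M$, none runs in time $(kN)^{O(1)}$, unless $\mathrm P=\mathrm{NP}$.*

*Proof* Take $F=0$ and $k$ identical bins. Case (a) contains the Partition problem.

For (b), take integer data written in unary and $\delta=1/(M+1)$, before scaling. No item fits into the spare bin. The algorithm would then solve the unary BPP, which is W[1]-hard in the number of bins [10].

For (c), it is NP-hard for every fixed $s$ to distinguish classic instances that fit into $k$ bins from those that need more than $k+s$ [15]. □

## 5 Conclusions

We have shown that, once some spare capacity is allowed, the difficulty of the VCSBF is controlled by the number of chains rather than the number of bins. With $k$ chains, the column generation bound of [2] is as accurate, in spare bins and up to constants, as the configuration LP of a classic instance with $O(k^3)$ items. Any improved upper bound for that LP therefore transfers to the VCSBF. A spare bin of capacity $\delta M$ is enough for a $(1+\delta)$-approximation in time that is fixed-parameter tractable in $k/\delta$.

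Two questions remain open. When some items are larger than every bin, our spare capacity is measured against the largest item, and we do not know whether the largest bin would suffice. We also do not know whether the dependence on $k$ in Theorem 2 can be reduced to $2^{O(k)}$ for fixed $\delta$.
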